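# A Constant-Factor Approximation for the Information Access Gap in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When information is spread from a few seeds in a social network, the seeds receive it with certainty and everyone else takes a chance. The *access gap* is the difference between the largest and the smallest probability of being informed. Fish et al. posed the problem of narrowing this gap on a budget. They showed that maximizing the smallest probability is hard to approximate, and that their best heuristic, Myopic, can fail badly in the worst case.

We show that on undirected networks the gap itself can be approximated within a constant factor. A randomized polynomial-time algorithm chooses exactly $k$ seeds whose gap is at most 11 times the optimum. This holds for every network, every budget and all transmission probabilities, even when the optimal gap is exponentially small. There is no approximation scheme unless P = NP, and on directed networks any polynomial ratio would give an approximation scheme for #BIS. The algorithm is Myopic followed by swaps, and rests on the fact that Myopic greedily maximizes a submodular function. We also prove a guarantee for Myopic alone. Finally, we show that $(1+\varepsilon)k$ seeds can match any lottery over $k$ seeds, individual by individual, up to an optimal factor.

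## 1 Introduction

A job posting or a public health notice that travels by word of mouth does not reach everyone equally often. Influence maximization [16] chooses the initial recipients so as to inform many people on average, and is indifferent to who is missed. Fish et al. [11] argued that the people who are missed should be the concern. They proposed to shrink the gap between the best and worst served by maximizing the minimum probability of being informed.

Their results left a puzzle. The objective is not submodular, it is hard to approximate, and each heuristic they analyzed has an exponentially bad worst case. Yet the simple rule of repeatedly seeding whoever is least likely to be informed did very well on real networks.

There is also the question of what an approximation should promise. Suppose the budget suffices to reach every person with probability $0.999$. A $(1-1/e)$-approximation to the minimum probability may leave someone out more than a third of the time, which makes the gap hundreds of times larger than necessary. If the aim is to close the gap, then the gap is the quantity to approximate. Can this be done without exceeding the budget, and with a loss that does not grow with the network?

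### 1.1 Our Work

We answer this question for the independent cascade model. Write $\Delta^*$ for the smallest gap achievable with $k$ seeds. On undirected networks, we find $k$ seeds with gap at most $11\Delta^*$. In other words, whenever some intervention reaches everybody with probability $1-\delta$, ours reaches everybody with probability at least $1-11\delta$. To our knowledge this is the first constant-factor approximation for the gap.

The starting point is to count the expected number of *distinct* live clusters that contain a seed. Seeding $v$ increases this count by exactly the probability that $v$ was uninformed. So Myopic is the greedy algorithm for the count, and it is natural to continue by local search. We search over sets of $k+1$ vertices, one more than the budget. Our main structural result says that a local optimum determines $\Delta^*$ up to a constant: discarding one of its members gives a good solution, and no $k$ seeds can serve all $k+1$ members much better. The difficulty is that an optimal solution may serve one person through many seeds, each of little use alone. We control this with two correlation inequalities from percolation theory.

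**Limitations.** The factor 11 says something only when $\Delta^*<1/11$, and we do not expect it to be the best constant. We have not optimized the running time, and we report no experiments. Our hardness result for directed networks uses exponentially small gaps. It leaves open whether a constant factor is possible there in time polynomial in $n$ and $1/\Delta^*$.

Our contributions are the following.

- We give an 11-approximation for the access gap on undirected networks, with exactly $k$ seeds and in polynomial time (Theorem 4.3).
- We show that a ratio of $1.03$ is NP-hard, and that on directed networks every polynomial ratio is #BIS-hard (Theorem 4.1).
- We prove that on undirected networks $m\ge k$ rounds of Myopic leave a gap of at most $6(\Delta^*)^{1-k/(m+1)}$ (Theorem 4.4).
- We show that $(1+\varepsilon)k$ seeds suffice to approximate the gap, the fraction left uninformed, and any number of group objectives at once, even in comparison with lotteries (Theorem 5.1).

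### 1.2 Related Work

Maximin objectives for influence have been studied for individuals [11] and for groups [20]. General methods for robust submodular maximization apply to them, but exceed the budget by a logarithmic factor [13]. Becker et al. [3] obtain essentially a $1-1/e$ approximation by allowing the seed set to be random. That ratio concerns the probability of being informed, so it gives no multiplicative bound on the gap.

The closest algorithmic work treats connection probabilities as a metric. Ceccarello et al. [7] adapt $k$-center clustering to uncertain graphs. Bhaskara et al. [5] use the same metric to improve access by adding edges. In the clustering objective, each vertex relies on a single center. This ignores the redundancy that makes gaps small. The hub of a star with $k$ seeded leaves misses any one leaf with probability $1-\alpha$, but misses all of them with probability $(1-\alpha)^k$.

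On a fixed graph with transmission probability tending to 1, the gap is governed by minimum cuts, and our problem becomes *source location*. That problem has exact polynomial-time algorithms [1, 2]. Minimum cuts do not determine the gap in general, since many unlikely cuts can add up to a likely failure, as on a long path.

Our tools come from percolation and network reliability. We use an inequality of van den Berg, Häggström and Kahn [4]. We also use an inequality conjectured by Kozma and Nitzan [18] and proved in 2026; the first proof was found by AI, and we rely on the accounts in [6, 15]. Approximating one vertex's probability of being uninformed within relative error is #BIS-hard [9, 10]. We avoid that task by using Karger's algorithm for all-terminal unreliability [17]. Section 5 is a percolation analogue of the filtering technique of Lin and Vitter [19].

## 2 Definitions

Let $G=(V,E)$ be a graph with $n\geq 2$ vertices. Each edge $e$ has a rational transmission probability $\alpha_e\in(0,1]$. We use the live-edge form of the independent cascade model [16]. Each edge is *live* independently with probability $\alpha_e$, and a vertex is informed if a live path leads to it from a seed.

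Except in Theorem 4.1(b), $G$ is undirected. We may then contract the edges with $\alpha_e=1$, so we assume that all $\alpha_e<1$. Let $C_v$ be the *cluster* of $v$, the set of vertices joined to $v$ by live paths. We write $v\leftrightarrow A$ if $C_v$ meets $A$. We abbreviate $T\cup\{s\}$ to $T+s$, and $T\setminus\{t\}$ to $T-t$.

As in [11], there is a possibly empty set $S_0$ of initial seeds, and a budget of $k$ additional seeds. We assume $1\le k<|V\setminus S_0|$, since otherwise there is nothing to decide.

**Definition 1 (Exclusion and gap).** For $S\subseteq V$, the *exclusion probability* of $v$ and the *access gap* of $S$ are
$$q_v(S)=\Pr[v\nleftrightarrow S\cup S_0],\qquad \Delta(S)=\max_{v\in V}q_v(S).$$
The optimal gap is $\Delta^*=\min_{|S|\le k}\Delta(S)$.

Fish et al. define the gap of a bipartition of $V$ as the difference in welfare between its two sides. When there is at least one seed, $\Delta(S)$ is the largest such difference under their maximin welfare. It also bounds the difference under each of their $\phi$-means. Minimizing $\Delta$ exactly is their maximin access problem.

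**Correlation inequalities.** We use two known results.

- **(BHK)** [4]. Let $t\notin X\subseteq V$. Conditioned on $t\nleftrightarrow X$, any two increasing functions of $C_t$ are nonnegatively correlated. Hence so are any two decreasing functions.
- **(KN)** [6, Theorem 1; 15, Corollary 1]. For every vertex $t$ and all nonempty $A,B\subseteq V$,
$$\Pr[t\leftrightarrow B]\ \ge\ \Pr[t\leftrightarrow A]\cdot\min_{a\in A}\Pr[a\leftrightarrow B].$$

The event that $C_t$ avoids a given set is decreasing. So whenever $q_t(B)>0$, repeated use of (BHK) gives
$$\frac{q_t(B\cup A_1\cup\dots\cup A_j)}{q_t(B)}\ \ge\ \prod_{i=1}^j\frac{q_t(B\cup A_i)}{q_t(B)}. \tag{1}$$
Applying (KN) to the sets $A\cup B\cup S_0$ and $B\cup S_0$ gives, for nonempty $A$ and $B$,
$$q_t(B)\ \le\ q_t(B\cup A)+\max_{a\in A}q_a(B). \tag{2}$$

## 3 Isolation and Gaps in Access

To compete with the optimum we need a way to show that $k$ seeds cannot do well. In a metric space one exhibits $k+1$ points that are far apart. In this section we find the corresponding certificate for cascades.

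**Definition 2 (Cluster count).** Let $r(T)$ be the expected number of clusters that meet $T$ and do not meet $S_0$.

**Proposition 3.1.** *For all $B\subseteq V$ and $s,t\in V$, we have $r(B+t)-r(B)=q_t(B)$, and*
$$q_s(B)-q_s(B+t)\;=\;\Pr[s\leftrightarrow t,\ t\nleftrightarrow B\cup S_0]\;=\;q_t(B)-q_t(B+s). \tag{3}$$
*In particular, $r$ is monotone and submodular.*

*Proof.* Adding $t$ contributes a new cluster exactly when $t\nleftrightarrow B\cup S_0$. The probability of this is nonnegative and decreases as $B$ grows. Both outer expressions in (3) equal the probability that $s$ and $t$ share a cluster that misses $B\cup S_0$. ∎

Now fix a nonempty $T\subseteq V\setminus S_0$. For $t\in T$, let $D_t$ be the event $t\nleftrightarrow (T-t)\cup S_0$. Define the *isolation* of $t$, and the *share* of a vertex $s$ that $t$ holds, by
$$\tau_t=\Pr[D_t]=q_t(T-t),\qquad \varphi_{st}=\Pr[s\leftrightarrow t\mid D_t].$$
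Note that $\tau_t>0$, since every edge may fail. By (3),
$$q_t(T-t+s)=(1-\varphi_{st})\tau_t,\qquad q_s(T-t)=q_s(T)+\varphi_{st}\tau_t. \tag{4}$$

The shares of $s$ are conditioned on different events, and these events may be very rare. Even so, they sum to at most one. This is a special case of [18, Lemma 2], and we include the short proof.

**Lemma 3.2.** *For every $s\in V$, we have $\sum_{t\in T}\varphi_{st}\le1$.*

*Proof.* Let $M=\bigcap_{t\in T}D_t$, which has positive probability. Fix $t\in T$. For a vertex set $K$ disjoint from $(T-t)\cup S_0$, let $g(K)$ be the probability that, after deleting $K$ from the graph, the vertices of $T-t$ lie in distinct clusters that all miss $S_0$. For other sets $K$, put $g(K)=1$. The function $g$ is increasing.

Given $C_t=K$, the edges not touching $K$ keep their original independent distribution. So $\Pr[M\mid C_t]=g(C_t)$ on $D_t$. By (BHK),
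$$\Pr[s\leftrightarrow t\mid M]=\frac{\mathbb E[\mathbf 1\{s\in C_t\}\,g(C_t)\mid D_t]}{\mathbb E[g(C_t)\mid D_t]}\ \ge\ \varphi_{st}.$$
On $M$, the events $s\leftrightarrow t$ for different $t$ are disjoint. Summing over $t$ proves the lemma. ∎

### 3.1 Stable sets

Let $|T|=k+1$ and $\tau=\min_t\tau_t$. Any seed set $S$ satisfies $\sum_{s\in S}\varphi_{st}\ge 1-\Delta(S)/\tau$ for each $t$. With Lemma 3.2, this gives only $\Delta^*\ge\tau/(k+1)$. The loss arises because $k$ members of $T$ might each hold almost all of one seed, while the last member lives on the remainders. We will rule this out when $T$ is a local maximum of $r$.

**Definition 3 (Stability).** A set $T\subseteq V\setminus S_0$ is *$\xi$-stable* if $\Delta(T-t)\le\tau_t+\xi$ for every $t\in T$.

That is, each member is nearly the worst-off vertex when the other members are the seeds. By Proposition 3.1, the gain from swapping $t$ for $s$ is
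$$r(T-t+s)-r(T)\;=\;q_s(T-t)-\tau_t\;=\;q_s(T)-q_t(T-t+s). \tag{5}$$
So $T$ is $\xi$-stable exactly when no swap gains more than $\xi$.

**Theorem 3.3.** *Let $T$ be a $\xi$-stable set of $k+1$ vertices, let $\tau=\min_{t\in T}\tau_t$, and suppose $\xi\le\tau/100$. Then every $S$ with $|S|\le k$ has $\max_{t\in T}q_t(S)\ge0.0944\,\tau$. Consequently,*
$$0.0944\,\tau\ \le\ \Delta^*\ \le\ 1.01\,\tau .$$

*Proof.* For the upper bound on $\Delta^*$, remove from $T$ a member of smallest isolation. For the lower bound, fix $S$ with $|S|\le k$.

Say that $s\in S$ is *tied* to $t\in T$ if $q_t(T-t+s)\le\tau/5$. By (4) this implies $\varphi_{st}\ge4/5$. So by Lemma 3.2 each seed is tied to at most one member of $T$. Let $S_1$ be the set of tied seeds, and let $T_1$ be the set of members to which some seed is tied. Then $|T_1|\le|S_1|$, and therefore $|S\setminus S_1|<|T\setminus T_1|$. By Lemma 3.2 and averaging, there is a $t\in T\setminus T_1$ with
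$$\sum_{s\in S\setminus S_1}\varphi_{st}<1. \tag{6}$$
We show that $S$ serves this $t$ badly.

*The tied seeds help $t$ little.* Let $s\in S_1$ be tied to $t'$, so that $t'\neq t$. Stability and (5) give
$$q_s(T)\le q_{t'}(T-t'+s)+\xi\le0.21\,\tau\le 0.21\,\tau_t .$$
Lemma 3.2 gives $\varphi_{st}\le1-\varphi_{st'}\le1/5$. By (4), $q_s(T-t)\le0.41\,\tau_t$. This holds for each $s\in S_1$, so (2) yields
$$q_t\big((T-t)\cup S_1\big)\ \ge\ 0.59\,\tau_t. \tag{7}$$
If $S_1$ is empty, (7) is immediate.

*The other seeds help $t$ by a bounded amount.* Put $x=\tau/(5\tau_t)$, so that $0<x\le1/5$. No seed is tied to $t$, so $\varphi_{st}<1-x$ for all $s\in S$. We claim that
$$\prod_{s\in S\setminus S_1}(1-\varphi_{st})\ \ge\ x(1-x). \tag{8}$$
Suppose first that every share in the product is at most $x$. Concavity of the logarithm gives $1-\varphi_{st}\ge(1-x)^{\varphi_{st}/x}$. By (6), the product is then at least $(1-x)^{1/x}\ge1/4\ge x(1-x)$.

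Otherwise some share $y$ lies between $x$ and $1-x$. By (6), the remaining shares sum to less than $1-y$, so their factors multiply to at least $y$. The whole product is at least $y(1-y)\ge x(1-x)$. This proves (8).

Finally, apply (1) with $B=T-t$, taking $S_1$ as one of the sets $A_i$ and each remaining seed as a singleton. With (4), (7) and (8), this gives
$$q_t(S)\ \ge\ q_t\big((T-t)\cup S\big)\ \ge\ 0.59\,\tau_t\,x(1-x)\ \ge\ 0.59\cdot\frac{\tau}{5}\cdot\frac45\ =\ 0.0944\,\tau. \qquad∎$$

## 4 Minimizing the Gap

We begin with the limits on what an algorithm can achieve. Recall that #BIS is the problem of counting independent sets in a bipartite graph. It is conjectured to have no fully polynomial randomized approximation scheme (FPRAS) [8].

**Theorem 4.1.**

*(a) On undirected graphs it is NP-hard to find $k$ seeds with gap at most $1.03\,\Delta^*$, even when every edge has probability $1/16$.*

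*(b) Fix $c\geq 1$. Suppose a randomized polynomial-time algorithm finds, with probability at least $3/4$, a solution with gap at most $n^c\Delta^*$ on directed graphs with $k=|S_0|=1$. Then #BIS has an FPRAS.*

*Proof.* (a) Dominating Set is NP-hard on graphs of maximum degree three [12]. Take $S_0=\emptyset$. A dominating set has gap at most $15/16$. Any other seed set leaves some vertex at distance at least two from all seeds. By a union bound over paths, that vertex is informed with probability at most $\sum_{\ell\ge2}3\cdot2^{\ell-1}16^{-\ell}=3/112$. Since $109/112>1.03\cdot15/16$, the approximation finds a dominating set of size at most $k$ whenever one exists.

(b) Let $H$ be a directed graph with terminals $s$ and $t$, and let $u$ be the probability that no live path leads from $s$ to $t$. An FPRAS for $u$ would give one for #BIS [10]. The case $u=0$ is easy to detect. Otherwise $u\ge2^{-L}$, where $L$ is the length of the input.

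Take $M$ copies of $H$ that share only $s$ and $t$, and add an arc of probability one from $t$ to each of their other vertices. Then add a new vertex $z$, whose only arc comes from $s$ and fails with probability $y$. Let $S_0=\{s\}$ and $k=1$. Let $\rho$ be the approximation ratio on this graph, which is polynomial in $ML$.

If $z$ is seeded, then $t$ is uninformed with probability $u^M$, and everyone is informed whenever $t$ is. So the gap is $u^M$. Any other choice leaves a gap of at least $y$, and seeding $t$ leaves exactly $y$. Hence a successful run seeds $z$ if $y>\rho u^M$, and does not seed $z$ if $y<u^M/\rho$.

Run the algorithm for each $y=2^{-j}$ with $1\le j\le ML+\log_2\rho+2$, using majority votes to boost its success probability. The largest $y$ for which $z$ is not seeded is within a factor $2\rho$ of $u^M$. Its $M$th root is within a factor $(2\rho)^{1/M}$ of $u$. This factor is at most $1+\varepsilon$ for some $M$ polynomial in $L$ and $1/\varepsilon$. ∎

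### 4.1 Algorithms

In each round, **Myopic** [11] seeds a vertex with the largest exclusion probability. By Proposition 3.1, it is the greedy algorithm for $r$. Theorem 3.3 suggests running it one round past the budget, swapping until the set is stable, and then discarding one member. We call this **Myopic with Swaps** (Algorithm 1).

Plain simulation cannot detect an exponentially small exclusion probability, and relative estimates are #BIS-hard even in undirected graphs [9]. However, we only need errors that are small compared with the current gap.

**Lemma 4.2.** *Given a nonempty $B\subseteq V$ and $\eta,\kappa\in(0,1)$, one can compute estimates $\hat q_v(B)$ that, with probability at least $1-\kappa$, satisfy*
$$|\hat q_v(B)-q_v(B)|\le\eta\,\Delta(B)\quad\text{for all }v.$$
*The running time is polynomial in the input length, $1/\eta$ and $\log(1/\kappa)$.*

*Proof.* Contract $B\cup S_0$ to a root. Let $Z$ be the probability that the live subgraph of the resulting multigraph is disconnected. If only the root remains, all exclusion probabilities are zero. Otherwise $0<Z\le\sum_v q_v(B)\le n\Delta(B)$, and
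$$q_v(B)=Z\cdot\Pr[v\nleftrightarrow\text{root}\mid\text{disconnected}].$$

Karger [17] gives an FPRAS for the disconnection probability of an undirected multigraph with arbitrary edge probabilities. We use it to estimate $Z$ within relative error $\eta/(4n)$.

It also lets us sample from the conditional distribution, by the usual self-reduction [14]. Reveal the edges one at a time. Conditioning on an edge amounts to contracting or deleting it. So two calls to the FPRAS with relative error $\gamma$ give the conditional probability that the next edge is live, within $O(\gamma)$. In polynomial time we can therefore sample within total variation distance $\eta/(8n)$.

With $O(n^2\eta^{-2}\log(n/\kappa))$ samples, we estimate all the conditional probabilities within $\eta/(4n)$. Multiplying the two estimates gives an error of at most $\eta Z/n\le\eta\Delta(B)$. ∎

> **Algorithm 1: Myopic with Swaps**
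>
> **Input:** undirected graph $G$, initial seeds $S_0$, budget $k$. All estimates use Lemma 4.2 with $\eta=1/2000$.
>
> 1. Let $T$ be any $k+1$ vertices of $V\setminus S_0$, for example those chosen by Myopic.
> 2. Let $\hat\theta=\min_{t\in T}\max_v\hat q_v(T-t)$, and let $t^*$ attain the minimum.
> 3. If some $t\in T$ and $s\notin T\cup S_0$ have $\hat q_s(T)-\hat q_t(T-t+s)\ge\hat\theta/200$, replace $T$ by $T-t+s$ and go to step 2.
> 4. Return $T-t^*$.

Step 3 uses the last expression in (5) for the gain. The two terms of the middle expression can be far larger than the gap, and then Lemma 4.2 would not estimate their difference well enough.

### 4.2 Approximation ratios

#### 4.2.1 Myopic with Swaps

**Theorem 4.3.** *On every undirected graph, with probability at least $1-\kappa$, Algorithm 1 returns $k$ seeds with gap at most $11\Delta^*$, in time polynomial in the input length and $\log(1/\kappa)$.*

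*Proof.* Assume for now that every estimate meets the bound in Lemma 4.2. Consider one iteration, and let $\theta=\min_{t\in T}\Delta(T-t)$. Then $|\hat\theta-\theta|\le\eta\theta$ and $\Delta(T)\le\theta$.

*Accuracy of the gains.* Fix a candidate swap, and put $B=T-t+s$. If a vertex is uninformed under $B$, then either it is uninformed under $T$, or $t$ is uninformed under $B$. So $\Delta(B)\le\theta+q_t(B)$. There are two cases.

- If $q_t(B)>2\theta$, the true gain (5) is negative. So is the estimated gain, since $\hat q_t(B)\ge(1-\eta)q_t(B)-\eta\theta>(1+\eta)\theta\ge\hat q_s(T)$.
- If $q_t(B)\le2\theta$, the estimated gain is within $4\eta\theta=\theta/500$ of the true gain.

It follows that every swap the algorithm performs gains at least $\theta/400$. It also follows that, when the algorithm stops, no swap gains more than $0.008\,\theta$. Vertices $s\in T\cup S_0$ need no test, since for them $q_s(T)=0$ and (5) is nonpositive.

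*Quality.* The final $T$ is $\xi$-stable for $\xi=0.008\,\theta$. With $\tau=\min_t\tau_t$, stability gives $\theta\le\tau+\xi$. Hence $\theta\le\tau/0.992$ and $\xi\le\tau/100$. By Theorem 3.3,
$$\Delta(T-t^*)\ \le\ \frac{1+\eta}{1-\eta}\,\theta\ \le\ 1.01\,\tau\ \le\ \frac{1.01}{0.0944}\,\Delta^*\ <\ 11\Delta^*.$$

*Number of swaps.* Let $T'$ maximize $r$ among the $(k+1)$-subsets of $V\setminus S_0$, and put $R=r(T')-r(T)$. By Proposition 3.1,
$$R\ \le\ r(T\cup T')-r(T)\ \le\ (k+1)\Delta(T)\ \le\ (k+1)\theta .$$
So each swap multiplies $R$ by at most $1-1/(400(k+1))$. Initially $R\le k+1$.

Let $\pi=\prod_e(1-\alpha_e)$ be the probability that no edge is live. Then $\theta\ge\pi$ always, so a swap can occur only while $R\ge\pi/400$. The number of swaps is therefore $O(k\log(2k/\pi))$, and $\log(1/\pi)$ is at most the input length.

Thus the algorithm makes polynomially many calls to Lemma 4.2. We divide the failure probability $\kappa$ among them, and halt if the bound on the number of swaps is exceeded. ∎

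#### 4.2.2 Myopic

Without swaps, the same guarantee fails. Take a star with $k$ leaves, transmission probability $\alpha$ and no initial seeds. Myopic as specified in [11] begins at the hub, which has the highest degree. Its $k$ seeds leave a gap of $1-\alpha$, whereas $\Delta^*\le(1-\alpha)^k$.

With some extra seeds, however, Myopic does well on every undirected graph. We allow each round an additive error $\xi$. The Monte Carlo estimator of [11] achieves this with high probability over $m$ rounds, using $O(\xi^{-2}\log(nm))$ simulations per round. A first seed chosen by degree can be counted as part of $S_0$, which does not increase $\Delta^*$.

**Theorem 4.4.** *Let $T_0=\emptyset$ and $T_i=T_{i-1}+t_i$, where $q_{t_i}(T_{i-1})\ge\Delta(T_{i-1})-\xi$ for $i=1,\dots,m$. Write $\delta=\Delta^*$ for the optimal gap with $k$ seeds. Then*
$$\Delta(T_m)\ \le\ (2\delta+\xi)\left(1+\frac1\delta\right)^{k/(m+1)}-\delta .$$
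*In particular, if $m\ge k$ and $\xi\le\delta$, then $\Delta(T_m)\le6\,\delta^{\,1-k/(m+1)}$.*

So doubling the budget gives a gap of at most $6\sqrt{\Delta^*}$, however large the network. With $k\ln(1+1/\Delta^*)$ rounds, the gap is below $8\Delta^*$.

*Proof.* For the analysis, append a round $m+1$ that picks a vertex with the largest exclusion probability. Let $S$ be an optimal seed set. We track how well Myopic serves the members of $S$, through the product
$$P_i=\prod_{s\in S}\big(q_s(T_i)+\delta\big).$$
Each factor lies between $\delta$ and $1+\delta$, so $P_0/P_{m+1}\le(1+1/\delta)^k$.

Fix a round $i$. Write $t=t_i$, $F=q_t(T_{i-1})$ and $d=\Delta(T_{i-1})$. We claim that
$$\frac{P_i}{P_{i-1}}\ \le\ \frac{2\delta+\xi}{d+\delta}. \tag{9}$$
If $F=0$, then $d\le\xi$ and the right side is at least one. Otherwise put $\psi_s=\Pr[s\leftrightarrow t\mid t\nleftrightarrow T_{i-1}\cup S_0]$. By (1),
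$$\prod_{s\in S}(1-\psi_s)\ \le\ \frac{q_t(T_{i-1}\cup S)}{F}\ \le\ \frac{\delta}{F}.$$
By (3), seeding $t$ lowers $q_s$ by exactly $\psi_sF$. Since $q_s(T_{i-1})\le d$, the factor of $P_{i-1}$ belonging to $s$ is multiplied by at most $1-\lambda\psi_s$, where $\lambda=F/(d+\delta)\le1$.

For $a,b\in[0,1]$ we have $(1-\lambda a)(1-\lambda b)\le1-\lambda\big(1-(1-a)(1-b)\big)$. Applying this repeatedly,
$$\frac{P_i}{P_{i-1}}\ \le\ 1-\lambda\Big(1-\prod_{s\in S}(1-\psi_s)\Big)\ \le\ 1-\frac{F-\delta}{d+\delta}\ =\ \frac{2\delta+d-F}{d+\delta}.$$
As $d-F\le\xi$, this proves (9).

In every round, $d\ge\Delta(T_m)$. Multiplying (9) over the $m+1$ rounds gives
$$\left(\frac{\Delta(T_m)+\delta}{2\delta+\xi}\right)^{m+1}\le\left(1+\frac1\delta\right)^k,$$
which is the first bound. The second follows from $1+1/\delta\le2/\delta$. ∎

## 5 Reach, Groups and Lotteries

Fish et al. close by asking about the tradeoff between the average and the minimum probability of being informed. They also note that a message may matter only to some of the population. Both concerns can be written as constraints of the form
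$$\sum_{v}w_{jv}\,q_v\ \le\ b_j\qquad(j=1,\dots,J), \tag{10}$$
where $w_{jv}\ge0$ and $\sum_vw_{jv}\le1$. Weight on a single vertex protects an individual. Uniform weight on a subset protects a group. Uniform weight on $V$ bounds one minus the reach.

We compare against a strong benchmark. A *lottery* is a random seed set $\mathcal S$, independent of the cascade, with $\mathbb E|\mathcal S|\le k$. Its exclusion probabilities are $\mathbb E\,q_v(\mathcal S)$.

**Theorem 5.1.** *Suppose some lottery satisfies (10) on an undirected graph, and let $\varepsilon,\zeta\in(0,1)$. In time polynomial in the input length, $1/\varepsilon$ and $1/\zeta$, one can find with high probability a set $T$ with $|T|\le(1+\varepsilon)k$ and*
$$\sum_vw_{jv}\,q_v(T)\ \le\ \left(1+\frac1\varepsilon\right)b_j+\zeta\qquad\text{for all }j.$$

*Proof.* Put $c=1+1/\varepsilon$ and $\gamma=\zeta/(2c+1)$. For $x\in[0,1]^V$, write $x(C)=\sum_{s\in C}x_s$, and define
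$$f_v(x)=\mathbb E\big[\max\{0,\,1-x(C_v)\}\cdot\mathbf 1\{v\nleftrightarrow S_0\}\big].$$
If $x$ is the vector of marginals of a lottery $\mathcal S$, then $x(V)\le k$, and a union bound gives $f_v(x)\le\mathbb E\,q_v(\mathcal S)$.

Let $\tilde f_v$ be the empirical version of $f_v$ over $O(n\gamma^{-2}\log(n/\gamma))$ sampled live graphs. Both functions are 1-Lipschitz in the $\ell_1$ norm. Hoeffding's inequality on a grid of mesh $\gamma/(4n)$ therefore shows that, with high probability, $|\tilde f_v(x)-f_v(x)|\le\gamma$ for all $v$ and $x$.

By linear programming we can then find an $x$ with $x(V)\le k$ and $\sum_vw_{jv}\tilde f_v(x)\le b_j+\gamma$ for all $j$. Put $d_v=\tilde f_v(x)+\gamma$, so that $d_v\ge f_v(x)$.

Now start from $T=\emptyset$. Using Monte Carlo estimates accurate to $\gamma/8$, repeat the following moves while either applies.

- Add $v$ if $\hat q_v(T)>c\,d_v+3\gamma/4$.
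- Remove $t\in T$ if $\hat q_t(T-t)<c\,d_t+\gamma/4$.

No vertex of $S_0$ is ever added. By Proposition 3.1, each move increases $r(T)-\sum_{t\in T}(c\,d_t+\gamma/2)$ by at least $\gamma/8$. This quantity starts at zero and never exceeds $n$, so there are at most $8n/\gamma$ moves.

At the end, $q_v(T)\le c\,d_v+\gamma$ for every $v$. Hence $\sum_vw_{jv}q_v(T)\le c(b_j+2\gamma)+\gamma=c\,b_j+\zeta$.

It remains to bound $|T|$. At the end, each $t\in T$ has $\tau_t>c\,d_t\ge c\,f_t(x)$. Since $D_t$ implies $t\nleftrightarrow S_0$,
$$\sum_sx_s\varphi_{st}\ =\ \mathbb E[x(C_t)\mid D_t]\ \ge\ 1-\frac{f_t(x)}{\tau_t}\ \ge\ 1-\frac1c\ =\ \frac1{1+\varepsilon}.$$
Summing over $t\in T$ and applying Lemma 3.2 gives $|T|/(1+\varepsilon)\le x(V)\le k$. ∎

The factor $1+1/\varepsilon$ cannot be improved. On $n=\lfloor(1+\varepsilon)k\rfloor+1$ isolated vertices, the uniform lottery excludes each vertex with probability $1-k/n$. Any set of at most $(1+\varepsilon)k$ seeds excludes some vertex with certainty. The ratio $n/(n-k)$ tends to $1+1/\varepsilon$ as $k$ grows.
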